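# When does the compensatory model improve a quantile forecast? A variance-ratio criterion and application to VaR

Claude

*Autonomous unpublished manuscript*

## Abstract

The compensatory model of Tian and Yang corrects the violation frequency of a quantile forecast by feedback. In their backtests it lowers the pinball loss of some VaR estimators and raises that of others. We identify what decides the sign. Let $V$ be the long-run variance ratio of the violations of an $\alpha$-quantile forecast whose constant bias has been removed. For a small feedback coefficient $\beta$, the mean loss of the model exceeds that of the best constant correction by
$$\tfrac14\,\beta\,\alpha(1-\alpha)\,(2-V)+o(\beta).$$
Feedback therefore helps when $V>2$ and hurts when $V<2$. For bounded series we prove a version that needs no mixing condition and covers long memory, where the gain is of larger order than $\beta$. For unbounded weakly dependent series we need no moments and no conditional density. We also obtain an almost sure expansion of the cumulative loss for penalties of order $n^\gamma$, with a transition at $\gamma=1/3$.

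## 1. Introduction

A quantile forecast such as Value at Risk (VaR) is judged by its violations (Kupiec, 1995; Christoffersen, 1998) and by its pinball loss. The compensatory model (COMM) of Tian and Yang (2021) addresses the first criterion. It replaces a Base forecast $q_n$ by $q_n-\kappa(n)(\hat\alpha_{n-1}-\alpha)$, where $\hat\alpha_{n-1}$ is the violation rate of the adjusted forecasts so far. They prove for bounded series that this rate converges to $\alpha$ when $\kappa(n)\to\infty$.

The effect on the second criterion is less clear. In their S&P 500 results at $\alpha=0.05$, the historical quantile and filtered historical simulation (FHS) have almost the same Base violation rate, 5.57% and 5.51%. Yet the same feedback lowers the loss of the first by 4.40% and raises that of the second by 4.46%.

In this study, we ask when COMM is more accurate than simply removing the bias of the Base forecast, and whether the violations alone reveal the answer. They do. To first order, the answer depends only on the variance ratio of the violations of the debiased forecast. COMM wins if this ratio exceeds 2, that is, if the autocorrelations of the violations at positive lags sum to more than $1/2$.

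Existing results do not determine this sign. With linear $\kappa$, COMM is the quantile tracker of Angelopoulos et al. (2023), a relative of the method of Gibbs and Candès (2021). Regret bounds for such methods (Zinkevich, 2003; Ding et al., 2025) are positive upper bounds. Gui et al. (2026) and Liu (2026) quantify costs of enforcing coverage against a population oracle. Limit theory for the iterate is given by Wei et al. (2025) for independent data, by Zhang and Xie (2026) and Zhang et al. (2026) for Markov noise, and by Li et al. (2026) for averaged estimators under dependence. The law of the iterate determines its risk on an *independent* observation, which is never below that of the best constant. A forecast is scored on the *next* observation of the same series. The resulting covariance term has the same order and can reverse the sign.

The closest antecedents concern linear filters under squared loss. Cox (1961) found that exponential smoothing beats the mean of an AR(1) process exactly when its autocorrelation exceeds $1/3$, which is a variance ratio of 2. Reuter and Zeidler (1999) showed that an adaptive least-squares filter can outperform the fixed optimal filter. COMM is a discontinuous recursion driven by one bit per day, so those calculations do not apply to it. Our proofs use the martingale decomposition of Gordin (1969), a queueing comparison in the style of Loynes (1962), and averaging ideas from stochastic approximation (Benveniste et al., 1990).

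We obtain three results. First, for bounded ergodic series with regular conditional densities, we determine the order of the gain under any memory, and its exact constant under uniform integrability. Second, for unbounded weakly dependent series, we prove the criterion under a condition on the marginal distribution alone. The threshold becomes $1+1/p$ if the distribution function crosses the level $\alpha$ with order $p$. Third, we determine the cumulative loss for sublinear $\kappa$, which is specific to COMM and differs from gradient descent with decaying steps.

Section 2 states and proves these results. Section 3 applies them to VaR, and Section 4 concludes.

## 2. Pinball Loss of the Compensatory Model

Fix $\alpha\in(0,1)$. Write $\sigma^2=\alpha(1-\alpha)$ and let $\ell(y)=(\alpha-\mathbf 1\{y\le0\})y$ be the pinball loss. The residuals $R_t=X_t-q_t$, $t\in\mathbb Z$, are adapted to a filtration $(\mathcal F_t)$, and both are stationary under an ergodic shift.

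For $t\ge1$, COMM is
$$q_t^{\rm adj}=q_t-\beta_t\sum_{s=1}^{t-1}z_s,\qquad z_t=\mathbf 1\{X_t\le q_t^{\rm adj}\}-\alpha,\qquad \beta_t=\beta t^{\gamma-1},\tag{2.1}$$
with $\beta>0$ and $0<\gamma\le1$. This corresponds to $\kappa(t)=(t-1)\beta_t\sim\beta t^\gamma$. Up to a factor tending to one, Tian and Yang's empirical rule is the case $\gamma=1$.

Let the bias $b$ satisfy $P(R_t\le b)=\alpha$. It is unique under the assumptions below, and $q_t+b$ is the best constant correction of $q_t$. Put
$$Y_t=R_t-b,\qquad \theta_t=q_t^{\rm adj}-q_t-b,\qquad \xi_t=\mathbf 1\{Y_t\le0\}-\alpha,\qquad d_t=z_t-\xi_t.$$
Thus $\xi_t$ is the centred violation of the debiased forecast, and $\theta_t$ is $\mathcal F_{t-1}$-measurable. Since $\ell(Y_t-\theta_t)=-z_t(Y_t-\theta_t)$ and $\ell(Y_t)=-\xi_tY_t$, the excess loss of COMM is
$$\Delta_n:=\sum_{t=1}^n\big[\ell(Y_t-\theta_t)-\ell(Y_t)\big]=\sum_{t=1}^n\theta_tz_t-\sum_{t=1}^nY_td_t.\tag{2.2}$$

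If $\gamma=1$, then $\theta_{t+1}=\theta_t-\beta z_t$. Square this relation, sum over $t$, and use $z_t^2=\sigma^2+(1-2\alpha)z_t$. This gives
$$\frac1n\sum_{t=1}^n\theta_tz_t\to\frac{\beta\sigma^2}2\qquad\text{whenever }\theta_n=o(\sqrt n).\tag{2.3}$$
The usual regret bound follows by discarding the terms $Y_td_t\ge0$. Our task is to evaluate them.

Let $r_k=\mathbb E[\xi_0\xi_k]/\sigma^2$ and $T_n=\xi_1+\dots+\xi_n$. For $0\le\rho<1$, define
$$V(\rho)=1+2\sum_{k\ge1}\rho^kr_k=\sum_{n\ge1}(1-\rho)^2n\rho^{n-1}\,\frac{\mathbb ET_n^2}{n\sigma^2}.\tag{2.4}$$
The second equality follows by expanding $\mathbb ET_n^2$, and the weights in it sum to one. So if the *variance ratio* $V=\lim\mathbb ET_n^2/(n\sigma^2)$ exists in $[0,\infty]$, then $V(\rho)\to V$ as $\rho\to1$.

For $\gamma=1$, a statement about $\Delta(\beta)$ means that, for each small $\beta$, it holds almost surely for every limit point $\Delta(\beta)$ of $\Delta_n/n$. The constants and error bounds in such statements are deterministic.

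### 2.1 Bounded time series

**Assumption B.** We have $|R_t|\le L$. On a fixed interval $[-x_0,x_0]$, the law of $Y_t$ given $\mathcal F_{t-1}$ has a continuous density $f_t$ lying between two positive constants.

Put $f=\mathbb Ef_t(0)$ and $V_\beta=V(1-\beta f)$. By (2.4), $V_\beta$ is the variance ratio at horizons of order $1/(\beta f)$.

**Theorem 2.1.** *Let $\gamma=1$ and let Assumption B hold.*

*(a) There are constants $c,C>0$ such that, for all small $\beta$,*
$$c\beta V_\beta-C\beta^2\le\frac{\beta\sigma^2}2-\Delta(\beta)\le C\beta V_\beta+C\beta^2.$$
*In particular, $\Delta(\beta)/\beta\to-\infty$ as $\beta\to0$ if $V=\infty$.*

*(b) If the variables $T_n^2/(n+\mathbb ET_n^2)$ are uniformly integrable, then as $\beta\to0$,*
$$\Delta(\beta)=\frac{\beta\sigma^2}4\,(2-V_\beta)+o\big(\beta(1+V_\beta)\big).$$

**Proof.** The positive constants $c,C$ do not depend on $\beta$ and may change between occurrences. For fixed $\beta$, we work on the event where the countably many ergodic theorems and martingale strong laws used below hold. Fix a subsequence along which $\Delta_n/n\to\Delta(\beta)$. Along it, define the seminorm
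$$\|Z\|=\Big(\limsup\frac1n\sum_{t\le n}Z_t^2\Big)^{1/2}.$$

*Step 1: reduction to a mean square.* Since $|Y_t|\le2L$, the recursion gives $|\theta_t|\le2L+1$ for $\beta\le1$. Define $a_t$ and $a_t'$ by
$$\mathbb E[d_t\mid\mathcal F_{t-1}]=a_t\theta_t,\qquad \mathbb E[Y_td_t\mid\mathcal F_{t-1}]=\tfrac12a_t'\theta_t^2,$$
with $a_t=a'_t=f_t(0)$ if $\theta_t=0$. Assumption B and the bound on $\theta_t$ give $a_t,a_t'\in[c,C]$. If $|\theta_t|\le\varepsilon\le x_0$, both differ from $f_t(0)$ by at most
$$\omega_t(\varepsilon)=\sup_{|x|\le\varepsilon}|f_t(x)-f_t(0)|.$$
By (2.2), (2.3) and the strong law for bounded martingale differences,
$$\frac{\beta\sigma^2}2-\Delta(\beta)=\lim\frac1{2n}\sum_{t\le n}a_t'\theta_t^2.\tag{2.5}$$

*Step 2: a stability estimate.* The martingale difference $\eta_t=d_t-a_t\theta_t$ satisfies $|\eta_t|\le1$ and $\mathbb E[\eta_t^2\mid\mathcal F_{t-1}]\le C|\theta_t|$. Suppose that
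$$e_{t+1}=(1-\beta k_t)e_t+\beta g_t-\beta\eta_t,$$
where $k_t\in[c,C]$ is $\mathcal F_{t-1}$-measurable and $g_t$ is arbitrary. We claim that for small $\beta$,
$$\|e\|\le C\|g\|+C\sqrt{\beta\|\theta\|}.\tag{2.6}$$

Write $e=e'+e''$, where $e''$ starts at zero and is driven by $\eta$ alone. By convexity,
$$(e'_{t+1})^2\le(1-c\beta)(e'_t)^2+\beta g_t^2/c,$$
and summation gives $\|e'\|\le\|g\|/c$. The sequence $e''$ is bounded and predictable, and
$$\mathbb E[(e''_{t+1})^2\mid\mathcal F_{t-1}]\le(1-c\beta)(e''_t)^2+C\beta^2|\theta_t|.$$
Summation and the martingale strong law give $\|e''\|^2\le C\beta\|\theta\|$. This proves (2.6).

*Step 3: comparison with a linear filter.* Let $\rho=1-\beta f$ and $U_t=-\beta\sum_{j\ge0}\rho^j\xi_{t-1-j}$. Then $U$ is stationary, $|U_t|\le1/f$, $|U_{t+1}-U_t|\le2\beta$, and
$$\|U\|^2=\mathbb EU_1^2=\frac{\beta\sigma^2V_\beta}{f(1+\rho)}.\tag{2.7}$$
The difference $e_t=\theta_t-U_t$ satisfies
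$$\begin{aligned}e_{t+1}&=(1-\beta a_t)e_t-\beta(a_t-f)U_t-\beta\eta_t\\&=(1-\beta f)e_t-\beta(a_t-f)\theta_t-\beta\eta_t.\end{aligned}\tag{2.8}$$
Applying (2.6) to each line yields
$$\|\theta\|\le C(\|U\|+\beta),\qquad\|U\|\le C(\|\theta\|+\beta).$$
Together with (2.5) and (2.7), this proves (a).

*Step 4: uniform integrability.* Put $s^2=\mathbb EU_1^2+\beta$, which is comparable to $\beta(1+V_\beta)$. Let $p_n=(1-\rho)\rho^{n-1}$ and $T'_n=\xi_0+\dots+\xi_{1-n}$. Then $U_1=-\beta\sum_np_nT'_n$, so
$$U_1^2\le\beta^2\sum_np_n(T_n')^2,\qquad \beta^2\sum_np_n(n+\mathbb ET_n^2)=\frac\beta f(1+\sigma^2V_\beta)\le Cs^2.$$
The mean ergodic theorem gives $\mathbb ET_n^2=o(n^2)$. Hence $s\to0$ and $\|\theta\|\le Cs\to0$.

Convex combinations preserve uniform integrability, so the family $U_1^2/s^2$ is uniformly integrable. For any sequence with $|\phi_t|\le C$ and any positive integer $K$,
$$\|\phi U\|\le Ks\|\phi\|+C\big(\mathbb E[U_1^2;|U_1|>Ks]\big)^{1/2}.$$
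Therefore, as $\beta\to0$,
$$\|\phi\|=o(1)\quad\Longrightarrow\quad\|\phi U\|=o(s).\tag{2.9}$$

*Step 5: averaging the density.* Let $N=\lceil\beta^{-1/4}\rceil$, so that $N\beta=o(s)$. Define
$$\bar f_t=\frac1N\sum_{j=0}^{N-1}f_{t+j}(0),\qquad v_t=\frac1N\sum_{j=0}^{N-1}\sum_{i=0}^{j-1}f_{t+i}(0).$$
Then $|v_t|\le CN$ and
$$a_t-f=\phi_t+v_t-v_{t+1},\qquad\text{where }\phi_t=(a_t-f_t(0))+(\bar f_t-f).$$
For each rational $\varepsilon\in(0,x_0]$,
$$\|\phi\|\le\big(\mathbb E\omega_1(\varepsilon)^2\big)^{1/2}+C\|\theta\|/\varepsilon+\big(\mathbb E(\bar f_1-f)^2\big)^{1/2}.$$
Letting $\beta\to0$ and then $\varepsilon\to0$ shows that $\|\phi\|=o(1)$. In the same way, $a'_t-f=\phi'_t+v_t-v_{t+1}$ with $\|\phi'\|=o(1)$.

By the first line of (2.8), the sequence $\tilde e_t=e_t-\beta v_tU_t$ satisfies the recursion of Step 2 with $k_t=a_t$ and
$$g_t=-\phi_tU_t-\beta a_tv_tU_t-v_{t+1}(U_{t+1}-U_t)=-\phi_tU_t+O(N\beta).$$
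By (2.6) and (2.9), $\|\theta-U\|=o(s)$. We may thus replace $\theta_t^2$ by $U_t^2$ in (2.5), with error $o(s^2)$. Summation by parts gives
$$\limsup\Big|\frac1n\sum_{t\le n}(a'_t-f)U_t^2\Big|\le\|\phi'U\|\,\|U\|+CN\beta\|U\|=o(s^2).$$
So the right side of (2.5) equals $\frac f2\|U\|^2+o(s^2)$, and (2.7) proves (b). $\square$

**Remark 2.1.** The condition in (b) holds if the violation counts $T_n$ have bounded kurtosis. If it holds and $r_k\sim Ak^{-\nu}$ with $A>0$ and $0<\nu<1$, then (2.4) gives
$$\Delta(\beta)\sim-\tfrac12\,\sigma^2A\,\Gamma(1-\nu)\,f^{\nu-1}\beta^{\nu}.$$
Under long memory, the gain thus has order $\beta^\nu$.

### 2.2 Unbounded time series

We now drop both boundedness and the conditional density. Put
$$G(x)=P(Y_t\le x)-\alpha,\qquad \chi_{t,k}=\sup_x\big|P(Y_t\le x\mid\mathcal F_{t-k})-P(Y_t\le x)\big|.$$
The number $\mu(k)=\mathbb E\chi_{0,k}$ is a dependence coefficient of Dedecker and Prieur (2005). It is at most the corresponding coefficient of absolute regularity.

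**Assumption U.** The coefficient $\mu(k)$ decays faster than every power of $k$. For some $f,p>0$, we have $G(x)\sim f\operatorname{sgn}(x)|x|^p$ as $x\to0$.

The case $p=1$ says only that the marginal distribution function has a positive derivative at $b$. Since $\sigma^2|r_k|\le\mu(k)$, the variance ratio $V=1+2\sum_{k\ge1}r_k$ is finite.

**Theorem 2.2.** *Let $\gamma=1$ and let Assumption U hold. As $\beta\to0$,*
$$\Delta(\beta)=\frac{\beta\sigma^2}2\Big(1-\frac p{p+1}V\Big)+o(\beta).$$
*For small $\beta$, COMM therefore beats the best constant correction if $V>1+1/p$ and loses to it if $V<1+1/p$.*

For sublinear penalties, define
$$w_t=1/\beta_t,\qquad\delta_t=w_{t+1}-w_t,\qquad\tau_t=b\delta_t,\qquad B_n=\sum_{t\le n}\beta_t,\qquad D_n=\sum_{t\le n}\tau_t^2.$$

**Theorem 2.3.** *Let $0<\gamma<1$ and let Assumption U hold with $p=1$. For every $\beta>0$, almost surely as $n\to\infty$,*
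$$\Delta_n=\frac{\sigma^2(2-V)}4\,B_n+\frac{D_n}{2f}+o(B_n+D_n).$$

We prove the two theorems together, starting from three facts. First, (2.1) gives
$$w_{t+1}\theta_{t+1}-w_t\theta_t=-z_t-\tau_t.\tag{2.10}$$

Second, $u_t=\sum_{k\ge1}\mathbb E[\xi_{t+k}\mid\mathcal F_t]$ has all moments, because its $k$th term has $L^j$ norm at most $\mu(k)^{1/j}$. This gives Gordin's decomposition
$$\xi_t=m_t+u_{t-1}-u_t,\qquad\mathbb E[\xi_0u_0]=\frac{\sigma^2(V-1)}2,\tag{2.11}$$
where $m_t$ is a stationary martingale difference with all moments. The same construction applies to $\xi_t^x=\mathbf 1\{Y_t\le x\}-P(Y_t\le x)$. By Burkholder's inequality, $\sum_{t\le k}\xi_t^x$ has $L^j$ norm $O(\sqrt k)$ for every $j$.

Third, by Borel–Cantelli, a stationary sequence with all moments is almost surely $o(t^c)$ for every $c>0$.

**Lemma 2.1.** *For every $\varepsilon>0$ there is a stationary sequence $Q_t\ge0$ with all moments, not depending on $\beta$, such that almost surely $|\theta_t|\le\varepsilon+\beta_tQ_t$ for all large $t$.*

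**Proof.** Let $W_t=w_t(\theta_t-\varepsilon)$ and $g=G(\varepsilon)/2>0$. By (2.10),
$$W_{t+1}-W_t=-z_t-(b+\varepsilon)\delta_t.$$
From some time on, $|(b+\varepsilon)\delta_t|\le g$. From then on the increment is at most 2, and it is at most $-\xi_t^\varepsilon-g$ whenever $W_t>0$.

By the ergodic theorem, $W$ is nonpositive at some later time. Afterwards, considering its last nonpositive value gives
$$W_t\le Q_t^+:=2+\sup_{k\ge0}\sum_{s=t-k}^{t-1}(-\xi_s^\varepsilon-g).$$
For every $j$, we have $P(Q_t^+>2+y)\le C_j\sum_{k\ge1}k^{j/2}(y+gk)^{-j}$. So $Q_t^+$ has all moments. The lower bound on $\theta_t$ is symmetric. $\square$

If $\gamma=1$, the lemma gives $\theta_t=o(t^c)$ for every $c>0$, so (2.3) holds. If $\gamma<1$, it gives $\theta_t\to0$. In both cases, (2.10) yields
$$\theta_{t+1}-\theta_t=-\beta_{t+1}(z_t+\tau_t+\delta_t\theta_t)=-\beta_t(z_t+o(1)).\tag{2.12}$$

Let $A_n=\sum_{t\le n}|\theta_t|^{p+1}$ and $H_n=A_n+B_n+D_n$. We call a sequence $Z_n$ *negligible* if $\limsup|Z_n|/H_n$ is almost surely

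- bounded by a deterministic quantity tending to zero with $\beta$, in the setting of Theorem 2.2;
- zero, in the setting of Theorem 2.3.

We write $\simeq$ for equality up to a negligible sequence. Unmarked sums run over $t\le n$.

**Lemma 2.2.** *In both settings,*
$$\sum\theta_td_t\simeq fA_n,\qquad\sum Y_td_t\simeq\frac p{p+1}fA_n,\qquad\sum\theta_t\xi_t\simeq-\frac{\sigma^2(V-1)}2B_n.$$
*In the setting of Theorem 2.3, also $\sum\tau_tz_t\simeq f\sum\tau_t\theta_t$.*

**Proof.** *Step 1: brackets from the past.* Fix $0<c<\min\{\gamma/4,\,p/(p+1)\}$. For $2^j\le t<2^{j+1}$, put $k_t=\lceil\beta_{2^j}^{-c}\rceil$. We ignore the finitely many $t\le k_t$.

Let $J_t$ be the closed interval with centre $\theta_{t-k_t}$ and length $\lambda_t=4k_t\beta_t$. It is $\mathcal F_{t-k_t}$-measurable, and by (2.12) it contains $\theta_t$ for all large $t$. Since $(1-c)(p+1)>1$, the sum $\sum\lambda_t^{p+1}$ is negligible. For fixed $\beta$ we also have
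$$\sum(\theta_t^2+\lambda_t^2)=O(H_n).\tag{2.13}$$
This follows from Lemma 2.1 when $\gamma=1$, and from $p=1$ otherwise.

Let $d(x,y)=\mathbf 1\{y\le x\}-\mathbf 1\{y\le0\}$. Let $\psi(x,y)$ be either $x\,d(x,y)$ or $y\,d(x,y)$. Then $0\le\psi\le|x|$, and $\psi$ is nondecreasing in $|x|$ on each side of zero. As a function of $y$, it has total variation at most $2|x|$.

Its mean $\Psi(x)=\mathbb E\psi(x,Y_0)$ is $xG(x)$ or $xG(x)-\int_0^xG$, respectively. Hence $\Psi(x)\sim f_\psi|x|^{p+1}$ at zero, with $f_\psi=f$ or $f_\psi=pf/(p+1)$.

Let $x_t^-$ be the point of $J_t$ nearest to zero and $x_t^+$ an endpoint farthest from zero. Let $x_t^0$ be the other endpoint if $0\in J_t$, and zero otherwise. For large $t$,
$$\psi(x_t^-,Y_t)\le\psi(\theta_t,Y_t)\le\psi(x_t^+,Y_t)+\psi(x_t^0,Y_t),\tag{2.14}$$
with $|x_t^\pm-\theta_t|\le\lambda_t$ and $|x_t^0|\le\lambda_t$.

*Step 2: averaging the brackets.* Let $x_t$ be any one of these three sequences. Then
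$$\big|\mathbb E[\psi(x_t,Y_t)\mid\mathcal F_{t-k_t}]-\Psi(x_t)\big|\le2|x_t|\chi_{t,k_t}.$$
If $\gamma<1$, these errors are almost surely summable, because $x_t\to0$ and $\sum_t\mu(k_t)<\infty$. If $\gamma=1$, then $k_t=k$ is constant. Lemma 2.1 and Cauchy–Schwarz then bound the long-run average of the errors by $C\mu(k)^{1/2}=o(\beta)$. In both cases their sum is negligible.

Next put $N_t=\psi(x_t,Y_t)-\mathbb E[\psi(x_t,Y_t)\mid\mathcal F_{t-k_t}]$. Split the $j$th dyadic block into residue classes modulo $k_t$. Along each class the $N_t$ are martingale differences, with predictable bounds $|N_t|\le|x_t|$.

By Hoeffding's lemma, $\exp\{\pm j^{-1}\sum N_t-j^{-2}\sum x_t^2\}$ is a supermartingale along the class. By the maximal inequality, outside an event of probability at most $2e^{-j}$, all partial sums along the class satisfy
$$\Big|\sum N_t\Big|\le j^{-1}\sum x_t^2+j^2.$$
There are $O(2^{cj})$ classes in the block. Borel–Cantelli and (2.13) therefore give
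$$\sum_{t\le n}N_t=o(H_n)+O(n^c\log^3n)=o(H_n).$$
Thus $\sum\psi(x_t,Y_t)\simeq\sum\Psi(x_t)$.

*Step 3: the first two claims.* Given $\zeta>0$, there are $\varepsilon,C>0$ such that, whenever $|x-\theta|\le\lambda\le\varepsilon$,
$$\big|\Psi(x)-f_\psi|\theta|^{p+1}\big|\le\zeta|\theta|^{p+1}+C\lambda^{p+1}+C|\theta|^{p+1}\mathbf 1\{|\theta|>2\varepsilon\}.$$
This follows from the behaviour of $\Psi$ at zero and from $\Psi(x)\le|x|$.

At $\theta=\theta_t$, the last term eventually vanishes if $\gamma<1$. If $\gamma=1$, it is eventually at most $C(2\beta Q_t)^{p+1}$, whose long-run average is $o(\beta)$. Since $\zeta$ is arbitrary, $\sum\Psi(x_t^\pm)\simeq f_\psi A_n$. Also $\sum\Psi(x_t^0)\simeq0$, because $|x_t^0|\le\lambda_t$. Now (2.14) proves the first two claims.

*Step 4: the covariance term.* By (2.11) and summation by parts,
$$\sum\theta_t\xi_t=\sum\theta_tm_t+\sum(\theta_{t+1}-\theta_t)u_t+\theta_1u_0-\theta_{n+1}u_n.$$
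The boundary terms are $O(n^{2c})=o(B_n)$. By (2.13), the martingale has predictable variation $O(n^cH_n)$. The martingale strong law shows that it is $O((n^cH_n)^{2/3})=o(H_n)$.

Averages of an integrable stationary sequence with the nonincreasing weights $\beta_t$ converge to its mean. Hence (2.12) gives
$$\sum(\theta_{t+1}-\theta_t)u_t=-B_n\mathbb E[\xi_0u_0]-\sum\beta_td_tu_t+o(B_n).$$
By Lemma 2.1, for large $t$,
$$|d_t|\le\mathbf 1\{|Y_t|\le2\varepsilon\}+\mathbf 1\{\beta_tQ_t>\varepsilon\}.\tag{2.15}$$
So $\limsup B_n^{-1}\sum\beta_t|d_tu_t|$ is at most
$$\mathbb E[|u_0|;|Y_0|\le2\varepsilon]+\mathbb E[|u_0|;\beta Q_0>\varepsilon],$$
and the second term can be omitted if $\gamma<1$. Since $P(Y_0=0)=0$ and $\varepsilon$ is arbitrary, $\sum\beta_td_tu_t$ is negligible. This proves the third claim.

*Step 5: the last claim.* The numbers $\tau_t$ have constant sign. So $\tau_tz_t$ eventually lies between the values of $\tau_t(\mathbf 1\{Y_t\le x_t\}-\alpha)$ at the two endpoints $x_t$ of $J_t$. Step 2 applies with the bound $|\tau_t|$ in place of $|x_t|$, and replaces these values by $\tau_tG(x_t)$. Finally,
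$$G(x_t)=f\theta_t+o(|\theta_t|)+O(\lambda_t),$$
and by Cauchy–Schwarz the resulting errors sum to $o(H_n)$. $\square$

**Proof of Theorem 2.2.** Here $B_n=\beta n$ and $D_n=0$. Substituting $z_t=\xi_t+d_t$ in (2.3) and applying Lemma 2.2 gives $fA_n\simeq\frac12\sigma^2VB_n$. In particular, $\limsup H_n/B_n$ is bounded uniformly for small $\beta$. By (2.2),
$$\Delta_n\simeq\frac{\sigma^2}2B_n-\frac p{p+1}\cdot\frac{\sigma^2V}2B_n.$$
Dividing by $n$ completes the proof. $\square$

**Proof of Theorem 2.3.** Multiply (2.10) by $\tau_t$ and sum by parts:
$$\sum\tau_tz_t+D_n=\tau_1w_1\theta_1-\tau_nw_{n+1}\theta_{n+1}-\sum_{t=2}^n(\tau_{t-1}-\tau_t)w_t\theta_t.$$
If $b=0$, all terms vanish. Otherwise $|\tau_n|w_{n+1}=O(n^{1-2\gamma})=O(D_n)$ and $|\tau_{t-1}-\tau_t|w_t=O(\tau_t^2)$. Since $\theta_t\to0$, the right side is negligible. Lemma 2.2 then gives
$$\sum\tau_t\theta_t\simeq-D_n/f.\tag{2.16}$$

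Now multiply (2.10) by $\theta_t$. With $\mathcal E_t=w_t\theta_t^2/2$, summation gives the identity
$$\sum\theta_tz_t=\frac12\sum w_{t+1}(\theta_{t+1}-\theta_t)^2+\mathcal E_1-\mathcal E_{n+1}-\frac12\sum\delta_t\theta_t^2-\sum\tau_t\theta_t.$$
By (2.12) and (2.15), the first term on the right is $\frac12\sigma^2B_n+o(B_n)$. The sum $\sum\delta_t\theta_t^2$ is negligible because $\delta_t\to0$. Using (2.16) on the right and Lemma 2.2 on the left, we obtain
$$fA_n+\mathcal E_{n+1}\simeq K_n:=\frac{\sigma^2V}2B_n+\frac{D_n}f.\tag{2.17}$$
Since $\mathcal E_{n+1}\ge0$, it follows that $H_n=O(B_n+D_n)$.

It remains to remove $\mathcal E_{n+1}$. Fix $\zeta\in(0,1/2)$. For large $n$ there is an integer $i\in[(1-\zeta)n,n-1]$ with $\theta_{i+1}^2\le2A_n/(\zeta n)$. As $w_n=o(n)$, we have $\mathcal E_{i+1}=o(H_n)$. Subtracting (2.17) at $i$ from (2.17) at $n$, and using $A_i\le A_n$, gives
$$\mathcal E_{n+1}\le K_n-K_i+o(H_n)\le\zeta K_n+o(H_n).$$
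The last step holds because the increments of $K_n$ are nonincreasing. Hence $\mathcal E_{n+1}$ is negligible and $fA_n\simeq K_n$. By (2.2) and Lemma 2.2,
$$\Delta_n\simeq-\frac{\sigma^2(V-1)}2B_n+\frac f2A_n\simeq\frac{\sigma^2(2-V)}4B_n+\frac{D_n}{2f}.\qquad\square$$

**Remark 2.2.** For a biased Base forecast, $b\ne0$, Theorem 2.3 gives three almost sure regimes:
$$\begin{aligned}
\gamma<\tfrac13:&\quad \frac{\Delta_n}{n^{1-2\gamma}}\to\frac{b^2(1-\gamma)^2}{2f\beta^2(1-2\gamma)},\\
\gamma=\tfrac13:&\quad \frac{\Delta_n}{n^{1/3}}\to\frac{3\beta\sigma^2(2-V)}4+\frac{2b^2}{3f\beta^2},\\
\tfrac13<\gamma<1:&\quad \frac{\Delta_n}{n^{\gamma}}\to\frac{\beta\sigma^2(2-V)}{4\gamma}.
\end{aligned}$$
If $V<2$, the best sublinear power penalty is therefore
$$\kappa(n)\sim\Big(\frac{16\,b^2\,n}{9f\sigma^2(2-V)}\Big)^{1/3}.$$
If $V>2$ and $\frac13<\gamma<1$, then $\Delta_n\to-\infty$. The correction converges to $b$, yet it beats the forecaster who knew $b$ from the start by an unbounded amount.

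## 3. Application to VaR

### 3.1 Implementation

Suppose that returns follow a stationary GARCH(1,1) model with Student-$t$ innovations and finite variance. Such a process is absolutely regular at a geometric rate (Carrasco and Chen, 2002). Let $q_t$ be any fixed function of a finite window of past returns, such as a rolling-window version of any of Tian and Yang's four Base estimators. Then $\mu(k)$ decays geometrically. The conditional density of $R_t$ is positive, continuous and uniformly bounded, so Assumption U holds with $p=1$.

By Theorem 2.2 and the ergodic theorem, the change in mean loss relative to the unadjusted Base forecast is
$$-\int_0^{-b}G(x)\,dx+\frac{\beta\alpha(1-\alpha)}4\,(2-V)+o(\beta).\tag{3.1}$$
The first term is the benefit of removing the bias, and the second is the effect of the feedback.

The ratio $V$ can be estimated before COMM is run. One shifts the Base forecast to the correct violation rate and averages $T_n^2/(n\sigma^2)$, the score form of Kupiec's statistic, over many long windows. The criterion asks whether this average exceeds 2.

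### 3.2 Volatility clustering

The criterion differs from the independence test of Christoffersen (1998), which examines only $r_1$. Suppose $r_k=r_1\varrho^{k-1}$, as happens for a constant forecast when volatility follows a two-state Markov chain. Then
$$V>2\iff r_1>\frac{1-\varrho}2.$$
For $\varrho=0.98$, any $r_1>0.01$ suffices. This is well below the value of about $0.048$ needed for a 5% rejection with 1,651 observations. Conversely, first-order Markov violations with $r_1=0.3$ are easily rejected, but they have $V=13/7<2$.

For long memory, take a constant Base forecast and $X_t=v(Z_t)\varepsilon_t$, where:

- $Z$ is a standard stationary Gaussian process with covariances asymptotic to a positive multiple of $k^{-\nu}$, $0<\nu<1$;
- $v$ is bounded, Lipschitz and strictly increasing, with $\inf v>0$;
- the $\varepsilon_t$ are i.i.d., independent of $Z$, and supported on $[-1,1]$ with a continuous positive density;
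- the $\alpha$-quantile $x_\alpha$ of $X_t$ lies in $(-\inf v,0)$.

Assumption B holds with $\mathcal F_t=\sigma(Z;\varepsilon_s,s\le t)$. The function $\pi(z)=P(v(z)\varepsilon_0\le x_\alpha)$ is Lipschitz and strictly increasing, so its Hermite expansion gives $r_k\sim Ak^{-\nu}$ with $A>0$.

The count $T_n$ is the sum of $\sum_{t\le n}(\pi(Z_t)-\alpha)$ and a martingale with bounded increments. Gaussian concentration for the first part and Burkholder's inequality for the second give $\mathbb ET_n^4=O(n^{4-2\nu})$. The kurtosis is thus bounded, and Remark 2.1 gives a gain of order $\beta^\nu$.

### 3.3 S&P 500 and NASDAQ: comparison with reported results

A correct conditional quantile has $b=0$ and $V=1$. By (3.1), compensation then costs $\beta\alpha(1-\alpha)/4$ per day to first order, whatever the volatility dynamics. FHS is the only Base estimator that passes all the tests reported by Tian and Yang, so it is the natural case for comparison.

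They report only relative changes in loss for the evaluation sample. Table 1 therefore converts the formula to percentages using, for illustration, the loss of a correct forecast of a normal return with daily standard deviation between 1% and 1.5%.

**Table 1.** First-order cost at $\beta=0.005$ and reported changes for FHS.

| $\alpha$ | $\beta\alpha(1-\alpha)/4$ | Illustrative relative cost | S&P 500 | NASDAQ |
|---|---|---|---|---|
| 0.05 | $5.9\times10^{-5}$ | +3.8% to +5.8% | +4.46% | +4.00% |
| 0.01 | $1.2\times10^{-5}$ | +3.1% to +4.6% | +1.64% | +0.75% |

The sign agrees in all four cases, and the size agrees at $\alpha=0.05$. At $\alpha=0.01$ the reported increases are smaller. Those samples contain only about 18 violations, so close agreement with a long-run formula is not expected. The table checks consistency with published figures, and we have run no new backtest.

## 4. Conclusion

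Once the bias of a quantile forecast is removed, the first-order effect of COMM on pinball loss is determined by the clustering of its violations. In the regular case, the feedback costs $\beta\alpha(1-\alpha)/2$ per period and recovers $\beta\alpha(1-\alpha)V/4$, so it breaks even at variance ratio 2. Above this threshold it beats every constant correction. Below it, a penalty of order $n^{1/3}$ is the best sublinear power for a biased forecast.

The results for linear penalties concern small $\beta$ and do not locate the best finite coefficient. Under long memory, the exact constant is proved only for bounded series satisfying the conditions of Theorem 2.1(b).
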